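# Sharing the Adversary: The Causal Graphs Selected by a Single Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural Agnostic Modeling (SAM) trains one conditional generator per variable against a single discriminator. Its consistency theorem concerns a loss in which each generator is evaluated separately. This paper determines which graphs are optimal when the discriminator is shared, in the large sample limit and with unrestricted networks.

For generic mechanisms under a dimension-free weak dependence condition, and for a small sparsity weight, the optimal graphs are given by an explicit graphical rule. A common cause of $d-1$ effects yields a complete graph. A Markov chain on $d$ variables yields a graph built on a Fibonacci search tree, with $d\log_\varphi d+O(d)$ edges, where $\varphi$ is the golden ratio. Under strong dependence, the game selects a maximum independent set of the moral graph. Finally, a Markov equivalence class contains a minimizer of the shared loss for all mechanisms if and only if its skeleton is one clique plus isolated nodes.

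## 1 Problem settings

In SAM (Kalainathan et al., 2022), the $j$-th generator receives a real sample and redraws its $j$-th coordinate from the coordinates selected as its parents. One discriminator then compares the samples produced by all $d$ generators with the data. This paper asks what the game learns, given that the discriminator is not told which coordinate was redrawn.

### 1.1 Markov kernels against a shared discriminator

Let $G$ be the true DAG on $[d]=\{1,\dots,d\}$, with variables taking values in $[0,1]$. Let $\Theta(G)$ be the set of tuples of *mechanisms* $\theta_j(x_j\mid x_{\mathrm{Pa}(j;G)})$. These are Borel conditional densities, bounded and bounded away from zero. The set $\Theta(G)$ carries the uniform norm. The data density is $p=\prod_j\theta_j$, and $p_S$ denotes its marginal on $S$. Vector-valued variables are included, since $[0,1]^m$ can be identified with $[0,1]$ by a measure-preserving Borel bijection.

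For a candidate DAG $H$, the generators are arbitrary conditional densities $q_j(x_j\mid x_{\mathrm{Pa}(j;H)})$. The $j$-th one produces samples with density $\tilde p_j(x)=p(x_{-j})\,q_j(x_j\mid x_{\mathrm{Pa}(j;H)})$. Evaluating the generators separately gives

$$\inf_q\sum_j \mathrm{KL}(p\,\|\,\tilde p_j)=\sum_j I(X_j;X_{-j}\mid X_{\mathrm{Pa}(j;H)}).\tag{1}$$

Adding $\lambda|H|$, where $|H|$ is the number of edges, gives the *structural loss* of SAM. By Theorem 1 of Kalainathan et al. (2022), its minimization identifies the Markov equivalence class of $G$ when $p$ is faithful and $\lambda>0$ is small.

The algorithm uses the $f$-GAN objective (Nguyen et al., 2010; Nowozin et al., 2016) with the same discriminator $T$ in every term. Pointwise maximization gives

$$\sup_T\sum_j\Big(\mathbb E_p T-\mathbb E_{\tilde p_j}e^{T-1}\Big)=d\,\mathrm{KL}(p\,\|\,\bar p),\qquad \bar p=\frac1d\sum_j\tilde p_j .$$

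That one discriminator sees only the mixture of several generators is well known (e.g. Hoang et al., 2018). Define the *shared loss*

$$L(H)=\inf_q\, d\,\mathrm{KL}(p\,\|\,\bar p)=d\log d-d\sup_q\mathbb E_p\log\sum_j r_j,\qquad r_j=\frac{q_j}{p(x_j\mid x_{-j})}.\tag{2}$$

A DAG is called **$\lambda$-optimal** if it minimizes $L(H)+\lambda|H|$ among all DAGs.

### 1.2 Learning coupled Markov kernels

In Eq. (2), each generator can compensate for the others. Take $H:X_1\to X_2$. The first generator destroys the dependence between the two variables, so the second has to double it. The equation $\bar p=p$ forces

$$q_1=p(x_1),\qquad q_2=2p(x_2\mid x_1)-p(x_2).$$

In general, fix an order $\sigma$ of the nodes. Whenever an order is fixed, nodes are named by their rank in it. Define recursively

$$q_k^\sigma=p(x_k\mid x_{[k-1]})+\sum_{j<k}r_{jk}\Big[p(x_k\mid x_{[k-1]})-p(x_k\mid x_{[k-1]\setminus j})\Big],\qquad r_{jk}=\frac{q_j^\sigma}{p(x_j\mid x_{[k-1]\setminus j})}.\tag{3}$$

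Each $q^\sigma_k$ is a bounded function of $x_{[k]}$, which may take negative values. A function is *free of* $x_i$ if it equals its average over $x_i$. Such identities, and inequalities between functions, are understood almost everywhere.

**Proposition 1 (Zeros of the shared loss).** *Let $\sigma$ be a topological order of $H$. Then $L(H)=0$ if and only if every $q_k^\sigma$ is nonnegative and free of $x_i$ for all $i\in[k-1]\setminus\mathrm{Pa}(k;H)$.*

*Proof.* In Appendix A.

The equation $\bar p=p$ says that $p$ is stationary when a random coordinate is redrawn by its generator, as in the pseudo-Gibbs samplers of Heckerman et al. (2000). The closest earlier results therefore concern stationary causal models.

Schwank and Drton (2026) identify the drift of a diffusion on a known DAG by induction along a topological order. They also show that a complete DAG can generate any sufficiently smooth density. Proposition 1 is an elementary counterpart of their identification theorem. Boege et al. (2024) characterize the conditional independences of stationary diffusions, which in general are not Markov to their graph. Améndola et al. (2025) characterize equivalent DAGs for linear diffusions.

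Here the data come from a Bayesian network, and the problem is to find the *sparsest* acyclic dynamics that leaves them stationary. When no acyclic dynamics does so, the problem is to find the best approximation. Neither problem seems to have been studied.

## 2 Minimizing the shared loss

### 2.1 Weak dependence

For $j\in S\subseteq[d]$, let $\mathrm{MB}_S(j)$ be the Markov blanket of $j$ within $S$. It consists of the nodes $i\in S\setminus j$ that are d-connected to $j$ in $G$ given $S\setminus\{i,j\}$. For an order $\sigma$, put $B(k)=\mathrm{MB}_{[k]}(k)$. These are the parents that the structural loss selects for that order, as in the sparsest permutation method of Raskutti and Uhler (2018).

Let $G^\sigma$ be the DAG whose parent sets are given by

$$P(k)=\bigcup_{j\in B(k)}\Big(\{j\}\cup P(j)\cup \mathrm{MB}_{[k-1]}(j)\Big).\tag{4}$$

It depends only on $G$ and $\sigma$.

The strength of dependence is measured by

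$$\gamma_{ij}(p)=\sup\log\frac{p(x)\,p(x^{ij})}{p(x^i)\,p(x^j)},\qquad \gamma(p)=\max_i\sum_{j\ne i}\gamma_{ij}(p).$$

Here $x^i$, $x^j$ and $x^{ij}$ are obtained from $x$ by replacing $x_i$ with $x_i'$, $x_j$ with $x_j'$, or both. The supremum is over $x,x_i',x_j'$. Up to normalization, these are the log-influences of Dagan et al. (2019).

**Theorem 1 (Optimal graphs under weak dependence).** *For every DAG $G$ there is an open dense subset of $\Theta(G)$, which is also dense among smooth mechanisms, on which $p$ is faithful and the following hold.*

*i) If $L(H)=0$, then $H\supseteq G^\sigma$ for every topological order $\sigma$ of $H$.*

*ii) If $\gamma(p)\le 1/4$, then $L(G^\sigma)=0$ for every order $\sigma$. For all sufficiently small $\lambda>0$, the $\lambda$-optimal DAGs are then exactly the graphs $G^\sigma$ with the fewest edges.*

*Proof.* In Appendix B.

The threshold does not depend on $d$. For instance, it is met by every Markov chain whose mechanisms take values in $[e^{-1/32},e^{1/32}]$.

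To state the consequences, let $\Phi(d)$ be the sum of the first $d$ terms of the sequence

$$0,\ 1,\ 2,2,\ 3,3,3,\ 4,4,4,4,4,\ \dots$$

in which $h$ occurs $F_{h+1}$ times, $F_1=F_2=1,F_3=2,\dots$ being the Fibonacci numbers. A triple $a-b-c$ is *unshielded* if $a$ and $c$ are not adjacent.

**Corollary 1 (Forks and chains).** *In the setting of Theorem 1 ii), with $\lambda>0$ sufficiently small:*

*i) Every optimal DAG contains the skeleton of $G$ and joins the two ends of every unshielded non-collider of $G$. The optimal DAGs are Markov equivalent to $G$ if and only if $G$ has no unshielded non-collider.*

*ii) If $G$ is a star with one cause and $d-1$ effects, the optimal DAGs are the complete DAGs.*

*iii) If $G$ is the chain $X_1\to\dots\to X_d$, every optimal DAG has exactly*

$$\Phi(d)=d\log_\varphi d+O(d),\qquad \varphi=\tfrac{1+\sqrt5}{2},$$

*edges. It contains the transitive closure of a binary search tree on the chain. When $d+1$ is a Fibonacci number, this tree is the Fibonacci tree, up to exchanging left and right subtrees.*

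*Proof.* In Appendix C.

A chain on 100 variables thus has 99 edges, and each of its optimal DAGs has 679. Pruning cannot repair this output: for $d=100$, and for all large $d$, no subgraph of an optimal DAG is Markov equivalent to the chain (Appendix C).

### 2.2 Strong dependence

When dependence is strong, a redrawn variable is detected as soon as it ignores any part of its Markov blanket. Acyclicity allows only some of the generators to see their whole blanket.

Let $M$ be the undirected graph joining $i$ and $j$ when $X_i$ and $X_j$ are dependent given all other variables. For faithful $p$, this is the moral graph of $G$. Write $N(j)$ for the neighbors of $j$ in $M$. Call $j$ *saturated* in $H$ if $\mathrm{Pa}(j;H)\supseteq N(j)$. For an independent set $I$ of $M$, let $H_I$ be the DAG with the edges $i\to j$ for $j\in I$ and $i\in N(j)$. Set

$$\eta(p)=\max_{j,\ A\not\supseteq N(j)}\mathbb E_p\sqrt{\frac{p(X_j\mid X_A)}{p(X_j\mid X_{-j})}},\qquad \kappa=3d^2\eta(p)^{2/3},$$

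where $A\subseteq[d]\setminus j$ and an empty maximum is zero.

Each expectation is the Hellinger affinity of two distinct distributions, so $\eta(p)<1$. Now let each variable be a block of $m$ coordinates, drawn from $m$ independent copies of the system. Then $M$ is unchanged and $\eta(p^{\otimes m})=\eta(p)^m$. Thus $\kappa$ decreases exponentially with the block size, for any choice of mechanisms.

**Theorem 2 (Optimal graphs under strong dependence).** *Assume $\kappa\le1/2$.*

*i) The saturated nodes of any DAG $H$ form an independent set of $M$. If there are $s\ge1$ of them, then*

$$d\log(d/s)-\kappa\le L(H)\le d\log(d/s).$$

*ii) For $0\le\lambda\le d^{-2}$, the saturated nodes of every $\lambda$-optimal DAG form a maximum independent set $I$ of $M$. If moreover $\lambda>\kappa$, this DAG is $H_I$, and $I$ has the least total degree among maximum independent sets.*

*Proof.* In Appendix D.

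For a faithful chain with $d$ odd and $\kappa<\lambda\le d^{-2}$, the unique optimum is therefore $X_1\leftarrow X_2\to X_3\leftarrow X_4\to\cdots$. Every second edge is reversed.

### 2.3 Arbitrary dependence

The last result identifies the graphs for which sharing the discriminator never puts the true equivalence class at a disadvantage. It also shows that tuning $\lambda$ does not remove the problem.

**Theorem 3 (Classification of equivalence classes).**

*i) If the skeleton of $G$ is one clique plus isolated nodes, then for every $\theta\in\Theta(G)$ some DAG equivalent to $G$ minimizes $L$.*

*ii) For every other $G$, there are a DAG $H$ and an open subset of $\Theta(G)$, containing smooth faithful mechanisms, on which $L(H)<L(G')$ for all $G'$ equivalent to $G$. Unless the edge set of $G$ consists of two disjoint edges, one can take $|H|\le|G|$. In that case no DAG equivalent to $G$ is $\lambda$-optimal for any $\lambda\ge0$.*

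*Proof.* In Appendix E.

### 2.4 Discussion

These results do not contradict the consistency of the structural loss. They show that the shared game does not inherit it. The remedy is to give the discriminator the index of the generator: with $T(x,j)$ in the $j$-th term, the value of the game is Eq. (1).

This recalls the hint of Yoon et al. (2018), without which their adversarial imputation game can have several optimal distributions. The present failure is of another kind. On a given DAG, a perfect solution is unique when it exists, but it generally uses neither the true mechanisms nor the true graph.

The theorems concern global optima with infinite data, unrestricted networks, exact acyclicity and no weight penalty. They do not describe stochastic gradient training of small networks, and they do not dispute the experiments reported for SAM. Genericity refers to the nonparametric class $\Theta(G)$ and need not transfer to a given parametric family. The range of $\lambda$ in Theorem 1 depends on $p$ and may be very small. An exact description of the optimal graphs between the two regimes is left open.

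## Appendix A. Proof of Proposition 1

Define functions $q_k^\sigma(x_{[k]})$ by the triangular system

$$\sum_{j\le k}p_{[k]\setminus j}\,q_j^\sigma=k\,p_{[k]},\qquad k=1,\dots,d.\tag{5}$$

The equation of rank $k-1$ says that $\sum_{j<k}r_{jk}=k-1$. Dividing the equation of rank $k$ by $p_{[k-1]}$ then gives Eq. (3), so the two definitions agree. Integrating the equation of rank $k$ over $x_k$ and subtracting that of rank $k-1$ gives $\int q_k^\sigma\,dx_k=1$.

If the stated conditions hold, the $q_k^\sigma$ are admissible generators for $H$. The equation of rank $d$ reads $\bar p=p$, so $L(H)=0$.

Conversely, let $q$ be any generators for $H$. The marginal of $\tilde p_j$ on $[k]$ is $p_{[k]}$ if $j>k$, and $p_{[k]\setminus j}\,q_j$ if $j\le k$. Hence

$$d\,(\bar p-p)_{[k]}=\sum_{j\le k}p_{[k]\setminus j}\,(q_j-q_j^\sigma).$$

The $j$-th term has $L^1$ norm $\varepsilon_j=\|p_{[j-1]}(q_j-q_j^\sigma)\|_1$. Therefore $\varepsilon_k\le d\|\bar p-p\|_1+\sum_{j<k}\varepsilon_j$, and so $\varepsilon_k\le2^{k-1}d\|\bar p-p\|_1$.

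If $L(H)=0$, Pinsker's inequality and the lower bound on $p$ show that $q_k^\sigma$ is an $L^1$ limit of admissible generators. Nonnegativity and being free of a coordinate both pass to the limit. ∎

## Appendix B. Proof of Theorem 1

### B.1 Positivity

**Lemma 1.** *If $\gamma(p)\le1/4$, then $\gamma(p_S)\le1/4$ for all $S$, and $q_k^\sigma\ge0$ for all $\sigma$ and $k$.*

*Proof.* Exchanging $x_i$ and $x_i'$ shows that $\gamma_{ij}$ also bounds the absolute value of the log cross-ratio.

Let $p'$ be obtained by integrating out one coordinate $y=x_v$. Fix $x,x^i,x^j,x^{ij}$ on the remaining coordinates, and set

$$g(y)=\log\frac{p(x^i,y)}{p(x,y)},\qquad h(y)=\log\frac{p(x^j,y)}{p(x,y)},\qquad \Lambda(s,t)=\log\int e^{sg+th}\,p(y\mid x)\,dy.$$

Since $p(x^{ij},y)\le e^{\gamma_{ij}+g+h}p(x,y)$, the log cross-ratio of $p'$ is at most

$$\gamma_{ij}+\Lambda(1,1)-\Lambda(1,0)-\Lambda(0,1)=\gamma_{ij}+\int_0^1\!\!\int_0^1\partial_s\partial_t\Lambda\,ds\,dt .$$

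The integrand is the covariance of $g$ and $h$ under a tilted distribution. Their ranges have lengths at most $\gamma_{iv}$ and $\gamma_{jv}$, so $\gamma_{ij}(p')\le\gamma_{ij}+\gamma_{iv}\gamma_{jv}/4$. Row $i$ thus loses the term $\gamma_{iv}$ and gains at most $\gamma_{iv}\gamma(p)/4$. This gives $\gamma(p')\le\gamma(p)$, and the first claim follows by iteration.

Next, changing $x_j$ multiplies $p(x_k\mid x_{S\setminus k})$ by a factor between $e^{-\gamma_{jk}(p_S)}$ and $e^{\gamma_{jk}(p_S)}$. Indeed, the logarithm of this factor has oscillation at most $\gamma_{jk}(p_S)$ in $x_k$, and both densities integrate to one.

We show by induction that $0\le q_k^\sigma\le\frac32p(x_k\mid x_{[k-1]})$. For $j<k$, the density $p(x_j\mid x_{[j-1]})$ is an average of values $p(x_j\mid x'_{[k-1]\setminus j})$. The induction hypothesis therefore gives $0\le r_{jk}\le\frac32e^{1/4}<2$. Likewise,

$$\rho_j=\frac{p(x_k\mid x_{[k-1]\setminus j})}{p(x_k\mid x_{[k-1]})}\in[e^{-c_j},e^{c_j}],\qquad c_j=\gamma_{jk}(p_{[k]}),\qquad\sum_{j<k}c_j\le\frac14 .$$

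By Eq. (3), $q_k^\sigma/p(x_k\mid x_{[k-1]})=1+\sum_{j<k}r_{jk}(1-\rho_j)$. This is at most $1+2\sum_jc_j\le3/2$. It is at least $1-2\sum_j(e^{c_j}-1)\ge1-2(e^{1/4}-1)>0$. ∎

### B.2 The variables on which the kernels depend

Call $A\subseteq S$ a *parity set for $S$* if some mechanisms in $\Theta(G)$ give a density $s$ with

$$s_S=1+w\chi_A,\qquad 0<w<1,\qquad\chi_A=\prod_{v\in A}\phi_v(x_v),$$

where each $\phi_v$ takes the values $\pm1$ and has integral zero. Then, for $U\subseteq S$, the marginal $s_U$ is $1+w\chi_A$ if $U\supseteq A$ and is $1$ otherwise.

The next lemma adapts the usual proof of completeness of d-separation (Meek, 1995).

**Lemma 2.** *If $j\in\mathrm{MB}_S(k)$, there is a parity set $A$ for $S$, containing $j$ and $k$, such that $A\setminus j$ is either $\{k\}$ or a parity set for $S$.*

*Proof.* Let $Z=S\setminus\{j,k\}$. Take a d-connecting path, and insert at each collider outside $Z$ a round trip to a nearest descendant in $Z$. This gives a walk whose colliders lie in $Z$ and whose interior non-colliders lie outside $Z$.

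Let $k=v_0,\dots,v_n=j$ be a shortest such walk. Then $j$ and $k$ occur only at its ends, so its interior non-colliders lie outside $S$.

Let $b_t\in\{\pm1\}$ encode the $(t+1)$-th binary digit of $x_{v_t}$. Distinct positions thus use distinct digits, even when a node is repeated. Let $C_t$ consist of $t$ and the positions $t'=t\pm1$ with $v_{t'}\to v_t$. Let $T=\{t:|C_t|\ge2\}$, and define

$$\theta_v=\prod_{t\in T:\ v_t=v}\Big(1+\tfrac12\prod_{t'\in C_t}b_{t'}\Big).$$

These are mechanisms for $G$.

The intervals $C_t$, $t\in T$, cover each step of the walk exactly once. Two consecutive intervals share one position, which is an interior non-collider, and every interior non-collider arises in this way. Every other position lies in exactly one interval.

Expand $\prod_v\theta_v$ and integrate out the variables outside $S$. A term survives only if it uses both or neither of any two consecutive intervals. Only the empty and the full product remain. Hence $s_S=1+2^{-|T|}\chi_A$, where $A$ consists of $j$, $k$ and the collider nodes.

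If there is no collider, then $A\setminus j=\{k\}$. Otherwise, the same construction on the walk stopped at its last collider gives $A\setminus j$. ∎

**Lemma 3.** *Let $i<k$. The function $q_k^\sigma$ is free of $x_i$ for every $\theta\in\Theta(G)$ if and only if $i\notin P(k)$.*

*Proof.* Both directions are by induction on $k$. By d-separation, $p(x_j\mid x_{S\setminus j})$ depends only on $x_j$ and $x_{\mathrm{MB}_S(j)}$.

The bracket in Eq. (3) vanishes unless $j\in B(k)$. Moreover,

$$p(x_k\mid x_{[k-1]\setminus j})=\int p(x_k\mid x_{[k-1]})\,p(x_j\mid x_{[k-1]\setminus j})\,dx_j .$$

Every remaining factor in Eq. (3) thus depends only on $x_k$ and $x_{P(k)}$. This proves the "if" part.

Conversely, suppose that $q_k^\sigma$ is free of $x_i$ for every $\theta$, and fix $j\in B(k)$. We exclude $i$ from each of the three sets in Eq. (4).

*Step 1: $i\neq j$, and $r_{jk}$ is free of $x_i$ for every $\theta$.* Let $p$ come from any $\theta$. Let $A\ni k$ be a parity set for $[k]$, with density $s$. Give node $v$ the pair $(x_v,y_v)$, with joint density $p'(x,y)=p(x)s(y)$. This density also comes from $\Theta(G)$.

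Since $s_{[k-1]}=1$, the kernels of rank less than $k$ and the ratios $r_{lk}$ are the same for $p'$ as for $p$. The conditional densities in Eq. (3) become

$$p(x_k\mid x_{[k-1]})\,(1+w\chi_A(y))\qquad\text{and}\qquad p(x_k\mid x_{[k-1]\setminus l})\,(1+w\chi_A(y)\mathbf 1_{l\notin A}).$$

Let $q_k'$ be the $k$-th kernel of $p'$. Integrating it over $x_k$, but not over $y_k$, gives

$$\int q'_k\,dx_k=1+w\chi_A(y)\Big(1+\sum_{l\in A\setminus k}r_{lk}(x)\Big).\tag{6}$$

By assumption, this is free of $(x_i,y_i)$. For $p\equiv1$ it equals $1+|A|w\chi_A(y)$, so $i\notin A$. For general $p$, it follows that $\sum_{l\in A\setminus k}r_{lk}$ is free of $x_i$.

Apply this to the set $A$ of Lemma 2, which gives $i\ne j$. The corresponding sum for $A\setminus j$ is also free of $x_i$, being empty if $A\setminus j=\{k\}$. The difference of the two sums is $r_{jk}$.

*Step 2: $i\notin\mathrm{MB}_{[k-1]}(j)$.* Otherwise, Lemma 2 gives a parity set $A\ni i,j$ for $[k-1]$. For its density, Eq. (3) gives $q_j^\sigma=1$ if $j<\max A$, and $q_j^\sigma=1+|A|w\chi_A$ if $j=\max A$. Hence

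$$r_{jk}=\frac{1+cw\chi_A}{1+w\chi_A},\qquad c\in\{0,|A|\}.$$

Since $c\ne1$, this takes different values for $\chi_A=1$ and $\chi_A=-1$. It is therefore not free of $x_i$, contradicting Step 1.

*Step 3: $i\notin P(j)$.* This is clear if $i>j$. If $i<j$, Steps 1 and 2 show that both factors of $q_j^\sigma=r_{jk}\,p(x_j\mid x_{[k-1]\setminus j})$ are free of $x_i$ for every $\theta$. The induction hypothesis applies. ∎

### B.3 Genericity

Say that mechanisms *converge boundedly* if they converge almost everywhere, with common positive lower and finite upper bounds. Uniform convergence in $\Theta(G)$ implies bounded convergence. Every $\theta$ is a bounded limit of smooth mechanisms, obtained by convolution modulo 1.

The following interpolation argument is of the kind used for generic faithfulness (Meek, 1995; Boeken et al., 2024). Consider the finitely many pairs $(F,i)$ of two types:

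- $F=q_k^\sigma$ and $i\in P(k)$, for some order $\sigma$;
- $F=p(x_k\mid x_{S\setminus k})$ and $i\in\mathrm{MB}_S(k)$.

For each pair, let $\Psi(\theta)=\|F-\int F\,dx_i\|_2^2$. By Lemmas 3 and 2 respectively, $\Psi$ is not identically zero.

The function $F$ is a polynomial in the marginals of $p$ and their reciprocals. So $\Psi$ is continuous under bounded convergence, and $\Psi(\theta^*)>0$ for some smooth $\theta^*$.

Along the segment from any $\theta$ to $\theta^*$, the marginals are polynomials in the segment parameter, with bounded coefficients, and are uniformly bounded away from zero. Thus $\Psi$ is real analytic on the closed segment and has finitely many zeros there. It follows that $\{\Psi>0\}$ is open and dense, both in $\Theta(G)$ and among smooth mechanisms.

Take the intersection of these sets. Pairs of the second type give faithfulness. Pairs of the first type give part i), by Proposition 1.

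If $\gamma(p)\le1/4$, then Lemmas 1 and 3 and Proposition 1 give $L(G^\sigma)=0$. Choose $\lambda>0$ such that $\lambda d^2$ is smaller than every positive value of $L$. The $\lambda$-optimal DAGs are then the sparsest zeros of $L$, which by i) are the sparsest $G^\sigma$. ∎

## Appendix C. Proof of Corollary 1

**i)** Adjacent nodes are always d-connected, so every $G^\sigma$ contains the skeleton of $G$. Let $a-b-c$ be an unshielded triple, with $a<c$ in $\sigma$.

Suppose it is a non-collider. If $b>c$, then $a\in B(c)$. If $b<c$, then $b\in B(c)$ and $a\in\mathrm{MB}_{[c-1]}(b)$. In both cases $a\in P(c)$, so $G^\sigma$ is not equivalent to $G$.

Now suppose that $G$ has no unshielded non-collider. Then $G$ is transitive, and any two children of a node are adjacent. For a topological order, $B(k)=\mathrm{Pa}(k;G)$. For $j\in B(k)$, the set $\mathrm{MB}_{[k-1]}(j)$ consists of the parents of $j$, its children preceding $k$, and their other parents. All of these are parents of $k$. By induction, $G^\sigma=G$ for this order.

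Every optimal $G^\tau$ therefore has the same skeleton as $G$. In each v-structure $a\to b\leftarrow c$ of $G$, the node $b$ must come last in $\tau$, since otherwise $a$ and $c$ would be adjacent in $G^\tau$. All unshielded triples are thus v-structures in both graphs, which are equivalent by the criterion of Verma and Pearl (1990).

**ii)** If $k$ is the cause or precedes it, then $B(k)=[k-1]$. If $k$ follows the cause $j$, then $B(k)=\{j\}$ and $\mathrm{MB}_{[k-1]}(j)=[k-1]\setminus j$. So $G^\sigma$ is complete for every $\sigma$.

**iii)** Draw the chain from left to right. Then $\mathrm{MB}_S(j)$ consists of the nearest element of $S$ on each side of $j$, where one exists.

Insert the nodes in the order $\sigma$ into a binary search tree, using their positions on the chain as keys. The elements of $B(k)$ are tree ancestors of $k$, and one of them is its tree parent. By Eq. (4), $P(k)$ contains $\{a\}\cup P(a)$ for every tree ancestor $a$ of $k$.

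*Lower bound.* At each node, give weight 1 to the edge to its first inserted child, and weight 2 to the edge to its second child, if any.

Suppose that $a$ has children $u<v$. Then $a\in B(v)$. When $v$ is inserted, the nearest inserted neighbor of $a$ on the side of $u$ lies in the subtree of $u$. By Eq. (4), this node belongs to $P(v)$, and hence to $P(k)$ for every $k$ in the subtree of $v$.

So $P(k)$ contains all ancestors of $k$, and one more node for each edge of weight 2 above $k$. These extra nodes lie in disjoint subtrees off the path to $k$. Therefore $|P(k)|$ is at least the weighted depth of $k$.

Distinct nodes correspond to distinct words over $\{1,2\}$, and exactly $F_{h+1}$ words have sum $h$. Hence $|G^\sigma|\ge\Phi(d)$. Equality requires the tree to consist of $d$ words of least sum.

*Upper bound.* Take $d$ words of least sum. They form a set closed under prefixes, hence a binary tree, reading 1 as left and 2 as right. Assign the chain positions so that it is a search tree. Let $\sigma$ be its preorder: root, left subtree, right subtree.

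When $k$ is inserted, all inserted nodes to its right are ancestors of $k$. If $a$ is its nearest inserted node on the left, then every node to the left of $a$ is already inserted. Write $a^-$ for the left neighbor of $a$ on the chain, where it exists. Induction in Eq. (4) gives

$$P(k)\subseteq\{\text{ancestors of }k\}\cup\{a^-: a\text{ is an ancestor of }k\text{ lying to its left}\}.$$

The size of this set is at most the depth of $k$ plus its number of right turns, which is the sum of its word. Thus $|G^\sigma|\le\Phi(d)$.

There are $F_{h+3}-1$ words of sum at most $h$. The $n$-th smallest sum is therefore $\log_\varphi n+O(1)$, which gives the estimate of $\Phi(d)$. The tree of these words has the trees for $h-1$ and $h-2$ as its two subtrees, so it is the Fibonacci tree. (The optimality of Fibonacci trees for branch costs 1 and 2 is classical; see Horibe, 1983.) ∎

*Pruning.* A DAG equivalent to the chain consists of at most two directed paths leaving one source. If $G^\sigma$ contains such a DAG, then this DAG is the search tree of $\sigma$. With the source in position $r$, this gives

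$$|G^\sigma|\ge\binom r2+\binom{d-r+1}2\ge\frac{d^2-1}{4}.$$

The right side exceeds $\Phi(d)$ for $d=100$ and for all large $d$.

## Appendix D. Proof of Theorem 2

Two saturated neighbors in $M$ would be parents of each other, so the saturated nodes are independent. By positivity of $p$, a saturated node can use $q_j=p(x_j\mid x_{-j})$, for which $r_j=1$. This gives the upper bound in i).

For any generators, $\mathbb E_pr_j=1$. If $j$ is not saturated and $A=\mathrm{Pa}(j;H)$, write $r_j=uv$ with

$$u=\frac{q_j}{p(x_j\mid x_A)},\qquad v=\frac{p(x_j\mid x_A)}{p(x_j\mid x_{-j})}.$$

Then $\mathbb E_pu=1$, and Hölder's inequality gives $\mathbb E_pr_j^{1/3}\le(\mathbb E_pu)^{1/3}(\mathbb E_p\sqrt v)^{2/3}\le\eta^{2/3}$.

Let $s\ge0$ be the number of saturated nodes, and put $\delta=d\eta^{2/3}=\kappa/(3d)$. The sum of the saturated $r_j$ has mean $s$. By Jensen's inequality and subadditivity of the cube root,

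$$\mathbb E_p\log\sum_jr_j\le3\log\mathbb E_p\Big(\sum_jr_j\Big)^{1/3}\le3\log(s^{1/3}+\delta).$$

For $s\ge1$, the right side is at most $\log s+3\delta$. This proves i).

Let $\alpha$ be the independence number of $M$. If $s<\alpha$, then $(s/\alpha)^{1/3}\le1-1/(3\alpha)$, and so

$$L(H)-d\log\frac d\alpha\ \ge\ -3d\log\Big(1-\frac1{3\alpha}+\delta\Big)\ \ge\ \frac d\alpha-\kappa\ \ge\ \frac12 .\tag{7}$$

For a maximum independent set $J$, we have $L(H_J)\le d\log(d/\alpha)$ and $\lambda|H_J|\le\lambda d^2/4\le1/4$. The saturated set $I$ of an optimal $H$ therefore has size $\alpha$, and $H\supseteq H_I$.

Comparing $H$ with $H_J$ through i) gives $\lambda(|H|-|H_J|)\le\kappa$. If $\lambda>\kappa$, it follows that $|H|\le|H_J|$ for every maximum independent set $J$. Taking $J=I$ gives $H=H_I$. The last claim follows because $|H_J|$ is the total degree of $J$. ∎

## Appendix E. Proof of Theorem 3

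**Lemma 4.** *For each DAG $H$:*

*i) $L(H)$ is continuous under bounded convergence of the mechanisms.*

*ii) Suppose that $X_j=(Y_j,U_j)$, where $U_1,\dots,U_d$ and the vector $Y$ are mutually independent. Then Eq. (2) has the same value for $X$ and for $Y$. Here $Y_j$ may be discrete or constant, and a constant $Y_j$ contributes $r_j=1$.*

*Proof.* i) Write $R=\sum_jr_j$. Replacing each $q_j$ by $(1-\delta)q_j+\delta$ lowers $\mathbb E_p\log R$ by at most $-\log(1-\delta)$, whatever $p$. It therefore suffices to prove continuity uniformly over generators $q_j\ge\delta$.

For such generators, $R$ is bounded away from zero and has bounded integral. So $\|\log R\|_2$ is bounded in terms of $d$, $\delta$ and the bounds on $p$. For two densities $p,p'$ and the same generators,

$$|\mathbb E_{p'}\log R'-\mathbb E_p\log R|\le\|p'-p\|_2\,\|\log R'\|_2+\mathbb E_p\max_j\Big|\log\frac{p'(x_j\mid x_{-j})}{p(x_j\mid x_{-j})}\Big| .$$

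Under bounded convergence this tends to zero, uniformly in the generators.

ii) We have $\mathbb E[r_j\mid Y]=\bar q_j(Y_j\mid Y_{\mathrm{Pa}(j;H)})/p(Y_j\mid Y_{-j})$. The kernel $\bar q_j$ is obtained by integrating $q_j$ over $u_j$ and averaging over the other $U_i$. Jensen's inequality gives one bound. The choice $q_j=\bar q_j\,p(u_j)$ gives the other. ∎

**Part i).** Let $C$ be the clique. Apply Lemma 4 ii) with $Y_j=X_j$ on $C$ and $Y_j$ constant elsewhere. It shows that $L(H)$ depends only on the edges of $H$ within $C$. These edges extend to a complete DAG on $C$, and adding edges cannot increase $L$. With the other nodes isolated, this DAG is equivalent to $G$.

**Part ii).** It suffices to find one $\theta\in\Theta(G)$, faithful or not, that satisfies the strict inequalities. By Lemma 4 i), they then hold on an open set containing smooth mechanisms. By Theorem 1, some of these are faithful.

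Suppose first that $G$ has an unshielded triple $a-b-c$. Let $\beta_1,\beta_2\in\{\pm1\}$ encode the first two binary digits of a number, and set

$$z=\tfrac14\beta_1(x_a)\beta_1(x_b),\qquad z'=\tfrac14\beta_2(x_b)\beta_1(x_c),\qquad p=(1+z)(1+z').$$

This density factorizes along $G$, whatever the orientation of the triple.

*Case 1: the triple is a non-collider.* Let $H$ be $a\to b\leftarrow c$. Take $q_b=1+2z+2z'+3zz'$, which is positive, and $q_j=1$ for $j\ne b$. Then

$$\tilde p_a+\tilde p_b+\tilde p_c=(1+z')+q_b+(1+z)=3p,$$

and $\tilde p_j=p$ for all other $j$. So $L(H)=0$.

Let $G'$ be equivalent to $G$, with topological order $\sigma$. The node $b$ is not the last of the triple, so by symmetry we may assume that $c$ is. Equation (3) gives

$$q_c^\sigma=1+z'\Big(1+\frac{q_b^\sigma}{1+z}\Big),\qquad q_b^\sigma\in\{1,\ 1+2z\}.$$

This depends on $x_a$, and $a$ is not a parent of $c$. By Proposition 1, $L(G')>0$.

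*Case 2: the triple is a collider.* Use $p^{\otimes m}$, with $m$ so large that $\kappa\le1/2$. The graph $M$ has only the edges $a-b$ and $b-c$, so $\alpha=d-1$. The fork $H:a\leftarrow b\to c$ saturates every node except $b$. Any $G'$ equivalent to $G$ saturates neither $a$ nor $c$. Theorem 2 i) and Eq. (7) give $L(G')\ge L(H)+1/2$.

In both cases $|H|=2\le|G|$.

*Case 3: there is no unshielded triple.* The skeleton is then a disjoint union of cliques, at least two of which contain an edge. Name two such edges, in different cliques, $1\to2$ and $3\to4$. Let $H$ have the three edges $1\to2$, $3\to4$ and $1\to3$. Then $|H|\le|G|$ unless $G$ has no other edge.

Let $Y_1,Y_3$ be independent bits with distribution $(\pi_0,\pi_1)$, where $\pi_0\ne1/2$ is close to $1/2$. Let $Y_2,Y_4$ be their respective copies, independently flipped with probability $\varepsilon$. Take $Y_j$ as the first digit of $X_j$ for $j\le4$, and let all other digits and variables be uniform and independent. By Lemma 4 ii), we must compare the quantities

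$$W_\varepsilon(K)=\sup_q\mathbb E\log\Big(d-4+\sum_{j\le4}r_j\Big),$$

computed with binary generators on a DAG $K$. A larger $W_\varepsilon$ means a smaller loss.

On the event $\{Y_1=Y_2,\ Y_3=Y_4\}$, the denominators of the $r_j$ tend to 1 as $\varepsilon\to0$. The complement has probability $O(\varepsilon)$ and contributes at most $O(\varepsilon\log(1/\varepsilon))$.

A DAG $G'$ equivalent to $G$ has no edge between the two pairs. In each pair, one binary generator has no nonconstant input and the other is at most 1. Hence

$$\limsup_{\varepsilon\to0}W_\varepsilon(G')\le\max_{u,v}\sum_{b,c\in\{0,1\}}\pi_b\pi_c\log(d-2+u_b+v_c),\tag{8}$$

where $u,v$ range over probability vectors.

In $H$, let nodes 2 and 4 copy their parents, and let nodes 1 and 3 use positive kernels $u_b$ and $v_{c\mid b}$. The argument of the logarithm is then bounded away from zero, and

$$\liminf_{\varepsilon\to0}W_\varepsilon(H)\ge\sum_{b,c}\pi_b\pi_c\log(d-2+u_b+v_{c\mid b}).\tag{9}$$

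In both (8) and (9), the four arguments of the logarithm sum to $4(d-1)$. By Gibbs' inequality, the unique best table with this sum is $t_{bc}=4(d-1)\pi_b\pi_c$. It is attained in (9) by

$$u_b=2(d-1)\pi_b-d+\tfrac32,\qquad v_{c\mid b}=t_{bc}-(d-2)-u_b .$$

These kernels are normalized, and they are positive when $\pi_0$ is close enough to $1/2$.

The table $t$ is not attained in (8). Every table there is a sum of a function of $b$ and a function of $c$, whereas

$$t_{00}+t_{11}-t_{01}-t_{10}=4(d-1)(\pi_0-\pi_1)^2\ne0 .$$

The maximum in (8) is taken over a compact set, so it is strictly smaller than the value reached in (9). Thus $L(H)<L(G')$ for all $G'$ equivalent to $G$, once $\varepsilon$ is small. ∎
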